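# Is uncertainty inherent in extreme learning machine? Hidden neurons drawn from a curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** An extreme learning machine (ELM) draws its hidden neurons at random and trains only the output weights. Lin, Liu, Fang and Xu attributed two defects to ELM with Gaussian kernel: a trade-off between accuracy and confidence, and a loss of generalization capability under every random mechanism. We construct a fixed random mechanism that has neither defect. In each dimension $d$ there is an explicit analytic arc such that *any* $n$ distinct centers on it approximate $r$-smooth functions at the optimal rate $n^{-r/d}$, provided the kernel width $\sigma$ satisfies $n\sigma^{2d}\ge(\log n)^{A_0}$. Independent sampling from this arc therefore has failure probability zero, and it gives the minimax learning rate without regularization. We also find the limits of such certainty. It forces the support of the sampling distribution to have Hausdorff dimension at most one. For narrow kernels it requires at least a constant times $\sigma^{-\max(d,2)}$ neurons, and a second construction shows that this exponent is sharp.

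## I. Introduction

In an extreme learning machine [2], the hidden parameters of a feed-forward neural network are sampled independently from a distribution $\mu$, called the random mechanism. Training then reduces to linear least squares. The natural theoretical question is what this simplification costs.

Lin, Liu, Fang and Xu [1] studied the question for Gaussian neurons of width $\sigma$. They stated an approximation error of order $\sigma^r$ with confidence $1-2\exp(-cn\sigma^{2d})$. The two quantities call for opposite choices of $\sigma$, a conflict they named the *uncertainty problem*. Balancing them gives an error near $n^{-r/(2d)}$, from which they concluded that the Gaussian kernel degrades generalization under every random mechanism. As remedies they proposed repeated trials and regularization with additional neurons.

The optimal rate $n^{-r/d}$ is known for various networks whose hidden parameters are prescribed as a function of $n$. Mhaskar [3] obtained it from clustered grids, and Bi and Deng [4] obtained it for localized activations. Recent results for random ridge neurons include those of Fu and Wang [5] and of Li, Mao and Xu [6]. The latter, for example, extract a quasi-uniform subset from the sample, which costs a logarithm and succeeds with high probability. In one variable, Müntz–Jackson theory [7] and the flat limit of radial basis functions [8] indicate that the positions of wide Gaussians matter little. In several variables they matter a great deal, since centers on a common hyperplane are useless however many there are. To our knowledge, no independent sampling scheme in dimension $d\ge2$ was known to give the optimal rate with probability one.

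The purpose of this paper is to construct such a scheme and to find its limits. We sample from a curve that has no bad configurations. By duality, this requires a bound on the number of zeros that an entire function of controlled growth can have on the curve. Bounds for *polynomials* on transcendental curves are classical; see Nishioka [9], Coman and Poletsky [10], and Comte and Yomdin [11]. We pass from polynomials to entire functions by estimating one determinant from above and below, as is customary in transcendence theory. For narrow kernels we use instead an analytic disc whose boundary fills a cube. Analytic Peano curves go back to Salem and Zygmund [12], and ours comes from an interpolation theorem of Dyn'kin [13].

Section II presents the mechanism and shows that its support cannot have larger dimension. Section III treats generalization, and Section IV treats narrow kernels. Section V contains the proofs, and Section VI concludes.

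## II. ELM approximation without uncertainty

### A. ELM with Gaussian kernel

Let $I^d=[0,1]^d$, $s\in\mathbf N$ and $\sigma>0$. The kernel of [1], in the form used in its proofs, is

$$
K_{\sigma,s}(x)=\sum_{j=1}^s\binom sj(-1)^{1-j}\Big(\frac{2}{\pi j^2\sigma^2}\Big)^{d/2}\exp\Big(-\frac{2|x|^2}{j^2\sigma^2}\Big).
$$

For $s=1$ this is the ordinary Gaussian. The centers $\theta_1,\dots,\theta_n$ are drawn independently from a distribution $\mu$ on $[-a,1+a]^d$, where $a>0$ is fixed. The hypothesis space is

$$
\mathcal H_{\sigma,s,n}=\operatorname{span}\{K_{\sigma,s}(\cdot-\theta_i):1\le i\le n\}.
$$

The norm $\|\cdot\|$, the distance $\operatorname{dist}$ and the $k$-th modulus of smoothness $\omega_k$ refer to the uniform norm on $I^d$. Theorem 1 of [1] asserts that

$$
\operatorname{dist}(f,\mathcal H_{\sigma,s,n})\le C\big(\omega_s(f,\sigma)+\|f\|\sigma^d\big) \tag{1}
$$

with confidence $1-2\exp(-cn\sigma^{2d})$.

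Write $r=u+v$ with $u\in\mathbf N_0$ and $0<v\le1$. Let $\mathcal F^r$ consist of the functions whose derivatives up to order $u$ are bounded by one, and whose derivatives of order $u$ are $v$-Hölder with constant one. These functions satisfy $\omega_k(f,t)\le Ct^r$ for $k\ge r$. Put $e_r(\mathcal H)=\sup_{f\in\mathcal F^r}\operatorname{dist}(f,\mathcal H)$. The classical lower bound for Kolmogorov widths [7], obtained from $n+1$ disjoint bumps, is

$$
e_r(\mathcal H)\ge c\,n^{-r/d}\qquad\text{whenever }\dim\mathcal H\le n. \tag{2}
$$

### B. A random mechanism that never fails

Let $h(t)=\sum_{k\ge0}t^{2^k}$, and define

$$
\varphi(t)=\big(t,h(t),h(t^3),\dots,h(t^{2d-3})\big),\qquad
\Gamma=\big(\tfrac12,\dots,\tfrac12\big)+\varphi\big([0,\tfrac18]\big). \tag{3}
$$

For $d=1$ this means $\varphi(t)=t$. The set $\Gamma$ is a short real-analytic arc inside $I^d$. It does not depend on $n$, $\sigma$, $s$ or the target function.

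**Theorem 1.** *Let $d,s,k\in\mathbf N$. There are positive constants $A_0,c,C$, depending only on $d,s,k$, with the following property. If $n\ge2$, $n\sigma^{2d}\ge(\log n)^{A_0}$, and $\theta_1,\dots,\theta_n$ are any distinct points of $\Gamma$, then every $f\in C(I^d)$ satisfies*

$$
\operatorname{dist}(f,\mathcal H_{\sigma,s,n})\le C\Big(\omega_k(f,n^{-1/d})+\|f\|e^{-cn^{1/d}}\Big). \tag{4}
$$

*In particular, if $\mu$ is a distribution on $\Gamma$ without atoms, then $e_r(\mathcal H_{\sigma,s,n})\asymp n^{-r/d}$ with probability one for $0<r\le k$.*

The width recommended in [1] satisfies $n\sigma^{2d}=n^\varepsilon$. Theorem 1 covers that width and all larger ones once $n$ is large. It doubles the approximation exponent and raises the confidence to one. By (2), the rate cannot be improved further. The proof also shows that almost every arc in a natural family of lacunary arcs has the same property.

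Theorem 1 contradicts the lower bound $n^{-r/2-\varepsilon}$, with $r=1-\varepsilon$, in [1, Proposition 1] when $\varepsilon<1/3$. That bound rests on [1, Lemma 10], which uses a Bernstein inequality of Erdélyi [14] on $[0,1]$. Erdélyi's inequality concerns norms on the whole line and does not carry over to an interval.

It may seem wasteful to sample from a curve when the target has $d$ variables. The next result shows that certainty requires a support this thin.

**Proposition 1.** *Let $d\ge2$, $s\in\mathbf N$ and $r>0$. There is $\varepsilon_0=\varepsilon_0(d,s,r)>0$ such that the following holds. If, for some $n$ and $\sigma$, we have $e_r(\mathcal H_{\sigma,s,n})\le\varepsilon_0$ with probability one, then every hyperplane contains fewer than $n$ points of $\operatorname{supp}\mu$. Consequently, $\operatorname{supp}\mu$ has Hausdorff dimension at most one.*

Thus, for $d\ge2$, every mechanism with a density has a positive failure probability at every network size. The proof also shows that (1) cannot hold for all $\mu$, because $\mu$ may be supported on a hyperplane.

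## III. Generalization without degradation

### A. The learning problem

Let $\mathbf z=(x_i,y_i)_{i=1}^m$ be an independent sample from a distribution $\rho$ on $I^d\times[-M,M]$, drawn independently of the centers. Denote the regression function by $f_\rho$ and the $L^2$ norm of the input distribution by $\|\cdot\|_\rho$. Let $f_{\mathbf z}$ be the least squares estimator in $\mathcal H_{\sigma,s,n}$. If there are several minimizers, we take the coefficient vector of smallest Euclidean norm. As in [1], the prediction $\pi_Mf_{\mathbf z}$ is truncated to $[-M,M]$.

### B. The learning rate

**Theorem 2.** *Let $f_\rho\in c_0\mathcal F^r$, where $r,c_0>0$. Let $m\ge2$, $n=\lceil m^{d/(2r+d)}\rceil$ and $n\sigma^{2d}\ge(\log n)^{A_0}$, with $A_0$ from Theorem 1 for $k=\lceil r\rceil$. For any $n$ distinct centers on $\Gamma$,*

$$
\mathbf E_{\rho^m}\|\pi_Mf_{\mathbf z}-f_\rho\|_\rho^2\le C\,m^{-2r/(2r+d)},
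$$

*where $C$ depends only on $d,s,r,c_0$ and $M$.*

This is the minimax order [15]. For $r\le d$, the unregularized rate in [1] is about $m^{-r/(r+d)}$. The regularized estimator of [1] comes within a factor $m^\varepsilon\log m$ of the minimax order for $d/2\le r\le d$, using $m^{2d/(2r+d)}$ neurons. Theorem 2 uses the square root of that number, covers every $r>0$, and needs only one trial.

## IV. Certainty for narrow kernels

The confidence attached to (1) in [1] is positive only when $n\gtrsim\sigma^{-2d}$. We now ask how many neurons are needed for (1) to hold with confidence one.

**Theorem 3.** *Let $d,s\in\mathbf N$ and $q>\max(d,2)$. There are a real-analytic arc $\Gamma_q\subset I^d$ and constants $C,\delta>0$ with the following property. If $0<\sigma\le1$, $n\ge\sigma^{-q}$, and $\theta_1,\dots,\theta_n$ are any distinct points of $\Gamma_q$, then every $f\in C(I^d)$ satisfies*

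$$
\operatorname{dist}(f,\mathcal H_{\sigma,s,n})\le C\big(\omega_s(f,\sigma)+\|f\|\exp(-\sigma^{-\delta})\big).
$$

In particular, (1) holds with probability one for every distribution on $\Gamma_q$ without atoms. The exponent cannot be lowered, even if the mechanism may depend on $n$ and $\sigma$.

**Proposition 2.** *Let $0<\sigma\le1$, and let $\mu$ be any distribution on $[-a,1+a]^d$. Suppose that, for every $f\in C(I^d)$, inequality (1) holds with constant $C_*$ and probability one. Then*

$$
n\ge c\,\sigma^{-\max(d,2)},
$$

*where $c>0$ depends only on $d,s,a$ and $C_*$.*

The critical exponent for certainty is therefore $\max(d,2)$. It equals the exponent $2d$ of [1] when $d=1$, and half of it in every higher dimension.

## V. Proofs

Throughout this section we move the origin to the center of the cube. Thus $I^d=[-\frac12,\frac12]^d$ and $\Gamma=\varphi([0,\frac18])$. Constants may change from line to line and never depend on $n$, $\sigma$, $f$ or the centers.

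By the Hahn–Banach theorem,

$$
\operatorname{dist}(f,\mathcal H_{\sigma,s,n})=\sup_\nu\Big|\int f\,d\nu\Big|, \tag{5}
$$

where $\nu$ runs over the signed measures on $I^d$ of total variation at most one for which $K_{\sigma,s}*\nu$ vanishes at every center. The functions $K_{\sigma,s}*\nu$ and $\hat\nu(\zeta)=\int e^{-i\zeta\cdot x}d\nu(x)$ are entire on $\mathbf C^d$.

For an entire function $F$, put

$$
\mathcal M(F,R)=\max\{|F(z)|:|z_1|,\dots,|z_d|\le R\}.
$$

By Hadamard's three circles theorem, $\log\mathcal M(F,R)$ is convex in $\log R$.

### A. Proof of Theorem 1

We need three lemmas. The first says that monomials restricted to the arc are quantitatively independent.

Let $d\ge2$, and let $\varphi$ be a $d$-tuple of real power series converging in the unit disc. We call $\varphi$ *admissible* if there is an integer $C_0\ge1$ for which the following two conditions hold.

**(a)** $|\varphi_j(t)|\le C_0\log\frac{2}{1-|t|}$ for $|t|<1$ and all $j$.

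**(b)** For a power of two $l$, put $D=l^d$ and $J=C_0D$. Let $T_l$ be the $J\times D$ matrix whose column with index $\alpha\in\{0,\dots,l-1\}^d$ lists the first $J$ Taylor coefficients of $\varphi^\alpha$. For all sufficiently large such $l$, the product of the $D$ singular values of $T_l$ is at least $(\log l)^{-C_0lD}$.

**Lemma 1.** *The map in (3) is admissible. So, almost surely, is the map given by $\varphi_1(t)=t$ and $\varphi_j(t)=\sum_{k\ge0}\xi_{jk}t^{2^k}$ for $2\le j\le d$, where the $\xi_{jk}$ are independent and uniform on $[-1,1]$.*

*Proof.* In both cases (a) follows from $h(|t|)\le2\log\frac1{1-|t|}$.

Consider (3), and write $g=(\varphi_2,\dots,\varphi_d)$. Then

$$
g(t^2)=g(t)-v(t),\qquad v(t)=(t,t^3,\dots,t^{2d-3}). \tag{6}
$$

The components of $g$ are algebraically independent over $\mathbf C(t)$. We recall the standard argument from Mahler's method. If there is a relation $P(t,g(t))=0$, choose $P\in\mathbf C(t)[y]$ with the smallest leading monomial in graded lexicographic order, and with leading coefficient one. By (6), $P(t^2,y-v(t))$ is a relation with the same leading term, so it equals $P$.

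This invariance passes to derivatives in $y$. Hence there is an invariant polynomial $b(t)\cdot y+b_0(t)$ with $b\ne0$. Invariance gives $b(t^2)=b(t)$, so $b$ is constant. The Laurent series $b\cdot g+b_0$ is also unchanged by $t\mapsto t^2$, so it is constant too. Thus $b\cdot g$ is rational. But it has infinitely many nonzero Taylor coefficients and arbitrarily long runs of zero coefficients, which is impossible for a rational function.

We now use the following case of Nishioka's theorem [9]. If $d-1$ power series $g$ satisfy a system (6) with polynomial $v$, and $P$ has total degree at most $N\ge1$, then $P(t,g(t))$ either vanishes identically or has order at most $CN^d$ at zero. Together with algebraic independence, this shows that $T_l$ has full column rank when $C_0$ is large. Its entries are integers, so $\det(T_l^{\top}T_l)\ge1$. This proves (b).

For the random map, let $l=2^i$, and let $\Delta$ be the determinant of the first $D$ rows of $T_l$. It is a polynomial of degree at most $dlD$ in at most $d^2i$ of the variables $\xi_{jk}$. At the parameter value for which $\varphi_j=t^{l^{j-1}}$, these rows form a permutation matrix, so $|\Delta|=1$.

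The Brudnyi–Ganzburg inequality [16] states that a polynomial $P$ of degree at most $N$ on a convex body $B\subset\mathbf R^w$ satisfies $\sup_B|P|\le(4w|B|/|S|)^N\sup_S|P|$ for every $S\subset B$ of positive measure. Hence

$$
\mathbf P\big\{|\Delta|\le(4d^2i^3)^{-dlD}\big\}\le i^{-2}.
$$

The Borel–Cantelli lemma and the Cauchy–Binet formula give (b). ∎

The next lemma is the main step. It converts the determinant bound into a bound on the zeros of entire functions.

**Lemma 2.** *Let $\varphi$ be admissible, or let $d=1$ and $\varphi(t)=t$. There are constants $A,C_1$ such that the following holds for all sufficiently large $N$. If $F\not\equiv0$ is entire and*

$$
\mathcal M(F,eR)\le e^N\mathcal M(F,R)\quad\text{for some }R\ge(\log N)^A,
$$

*then $F\circ\varphi$ has at most $C_1N^d$ zeros in $|t|\le1/8$.*

*Proof.* If $d=1$ and $F$ has $n$ such zeros, dividing them out gives $\mathcal M(F,R)\le2^{-n}\mathcal M(F,eR)$. Hence $n\le N/\log2$.

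Let $d\ge2$. Choose a power of two $l$ with $4N\le l<8N$, and take $D,J$ as in (b). Suppose that $F\circ\varphi$ has at least $8J$ zeros in $|t|\le1/8$. It suffices to contradict (b). Set

$$
A=2^{d+2}(2d+2C_0+1),\quad R_0=C_0\log(2J),\quad R_1=(\log N)^A,\quad \eta=R_1^{-l/4}.
$$

Then $R_0\le C\log N$. By (a), we have $|\varphi_j(t)|\le R_0$ for $|t|\le1-1/J$.

*Truncation.* Normalize $F$ by $\mathcal M(F,1)=1$. Convexity gives $\mathcal M(F,R')\le(R')^N$ for $1\le R'\le R_1$. Let $P$ be the Taylor polynomial of $F$ of total degree $l/2$. Cauchy's estimate for the homogeneous parts of $F$ yields

$$
\mathcal M(F-P,R_0)\le R_1^N\sum_{k>l/2}(R_0/R_1)^k\le\eta R_0^{l/2}\le\tfrac12. \tag{7}
$$

Write $|P|_1$ and $|P|_2$ for the $\ell^1$ and $\ell^2$ norms of the coefficients. By (7), $|P|_1\ge1/2$.

*A large subspace.* Let $W$ consist of the products $PQ$, where $Q$ has degree less than $l/2$ in each variable. It is a subspace of the complexified domain of $T_l$, of dimension $2^{-d}D$.

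The Mahler measure of a polynomial is multiplicative and is at most its $\ell^2$ norm. It is at least $2^{-(k_1+\dots+k_d)}$ times its $\ell^1$ norm, where the $k_j$ are the partial degrees [17]. Therefore

$$
|PQ|_2\ge2^{-dl-1}\qquad\text{if }|Q|_1=1. \tag{8}
$$

*The matrix is small on $W$.* Let $|Q|_1=1$, so that $\mathcal M(Q,R_0)\le R_0^{dl/2}$. By (7) and Cauchy's estimate on $|t|=1-1/J$, the first $J$ Taylor coefficients of $((F-P)Q)\circ\varphi$ have modulus at most $e\eta R_0^{dl}$.

The function $(FQ)\circ\varphi$ is bounded by $R_0^{dl}$ on $|t|=1/2$. Each of its zeros in $|t|\le1/8$ is at distance at least $3/8$ from that circle, and within $1/4$ of every point of $|t|=1/8$. Dividing out $8J$ zeros and applying Cauchy's estimate on $|t|=1/8$, we bound its first $J$ coefficients by

$$
8^J(2/3)^{8J}R_0^{dl}\le e^{-J}R_0^{dl}\le\eta R_0^{dl}.
$$

The last inequality holds for large $N$ because $J\ge l^2$, whereas $\log(1/\eta)=O(l\log\log N)$.

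Subtracting the two series and using (8), we obtain

$$
\|T_l|_W\|\le8\sqrt J\,(2R_0)^{dl}\eta\le(\log N)^{2dl}\eta.
$$

*The determinant.* Every entry of $T_l$ has modulus at most $eR_0^{dl}$, so $\|T_l\|\le(\log N)^{2dl}$ for large $N$. By the min–max principle, the product of its singular values is at most

$$
(\log N)^{2dlD}\eta^{2^{-d}D}=(\log N)^{-(2C_0+1)lD}.
$$

Since $\log l\le(\log N)^2$, this contradicts (b). ∎

The third lemma verifies the growth condition for Gaussian convolutions.

**Lemma 3.** *There is $C_2=C_2(d,s)\ge1$ such that the following holds for all sufficiently large $N$ and all $\sigma\ge N^{-1/2}$. Let $\nu$ be a signed measure on $I^d$ of total variation at most one, with $\mathcal M(\hat\nu,N)>e^{-N}$. Then $U=K_{\sigma,s}*\nu$ is not identically zero, and*

$$
\mathcal M(U,eR)\le e^{C_2N}\mathcal M(U,R)\quad\text{for some }R\ge\sigma\sqrt N.
$$

*Proof.* Put $F(z)=\sigma^dU(\sigma z)$ and $V(\zeta)=\hat\nu(\zeta/\sigma)$. Then $\hat F=\hat KV$ on $\mathbf C^d$, where

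$$
\hat K(\zeta)=\sum_{j=1}^s\beta_je^{-j^2\zeta\cdot\zeta/8},\qquad\beta_j=\binom sj(-1)^{1-j}.
$$

Let $\zeta_*=(3\sqrt N,\dots,3\sqrt N)$. Let $w(R)$ be the maximum of $|V|$ on the polydisc with center $\zeta_*$ and radius $R$, and put $w_0=w(\sqrt N)>0$.

Since $\sqrt N\le\sigma N$, the hypothesis gives $w(4\sigma N)>e^{-N}$. The bound $|\hat\nu(\zeta)|\le\exp(\sum_j|\zeta_j|/2)$ gives $w(4\lambda\sigma N)\le e^{4d\lambda N}$ for $\lambda\ge1$. By convexity, $w(\lambda R)/w(R)$ is nondecreasing in $R$. Hence $w(\lambda\sqrt N)\le w_0e^{5d\lambda N}$, and so

$$
|V(\zeta)|\le w_0\exp\big(CN+C\sqrt N|\zeta|\big),\qquad\zeta\in\mathbf C^d.
$$

Fourier inversion and a shift of contour give

$$
F(z)=(2\pi)^{-d}\sum_{j=1}^s\beta_je^{-2z\cdot z/j^2}\int_{\mathbf R^d}e^{-j^2|\xi|^2/8}\,V(\xi+4iz/j^2)\,d\xi.
$$

It follows that

$$
|F(z)|\le w_0\exp\big(CN+C\sqrt N|z|\big)\max_{1\le j\le s}\big|e^{-2z\cdot z/j^2}\big|. \tag{9}
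$$

For a lower bound, let $\zeta_0$ be a point at which the maximum $w_0$ is attained. Then $3dN\le\operatorname{Re}(\zeta_0\cdot\zeta_0)\le16dN$ and $|\operatorname{Im}\zeta_0|\le\sqrt{dN}$. For large $N$ the term $j=1$ dominates $\hat K(\zeta_0)$, so

$$
\tfrac12e^{-2dN}w_0\le|\hat F(\zeta_0)|\le\int_{\mathbf R^d}|F(x)|e^{\sqrt{dN}|x|}\,dx.
$$

For real $x$, the last factor in (9) is $e^{-2|x|^2/s^2}$. We can therefore fix $B=B(d,s)\ge1$ so that the region $|x|>B\sqrt N$ contributes at most $\frac14e^{-2dN}w_0$ to the integral. The remaining region then gives $\mathcal M(F,B\sqrt N)\ge w_0e^{-CN}$. On the other hand, (9) gives $\mathcal M(F,eB\sqrt N)\le w_0e^{CN}$. The lemma follows with $R=B\sigma\sqrt N$. ∎

*Proof of Theorem 1.* Since $\operatorname{dist}(f,\mathcal H_{\sigma,s,n})\le\|f\|$, we may assume that $n$ is large. Set $A_0=2d(A+1)$ and $N=\lfloor c_1n^{1/d}\rfloor$, where $c_1>0$ satisfies $C_1(C_2c_1)^d<1$. For large $n$, the assumption on $\sigma$ gives $\sigma\sqrt N\ge(\log(C_2N))^A\ge1$.

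Let $\nu$ be as in (5). If $\mathcal M(\hat\nu,N)>e^{-N}$, then Lemmas 1–3 show that $K_{\sigma,s}*\nu$ has at most $C_1(C_2N)^d<n$ zeros on $\Gamma$. But it vanishes at all $n$ centers. Hence $\mathcal M(\hat\nu,N)\le e^{-N}$, and Cauchy's estimate gives

$$
\Big|\int x^\alpha d\nu\Big|\le\alpha!\,N^{-|\alpha|}e^{-N}\le e^{-N}\qquad\text{if all }\alpha_j\le N.
$$

A polynomial $p$ of degree at most $l$ in each variable satisfies $|p|_1\le C^l\|p\|$. Taking $l=\lfloor c_2N\rfloor$ with $c_2$ small, we get $|\int p\,d\nu|\le e^{-N/2}\|p\|$.

Jackson's theorem on the cube [18] provides such a $p$ with $\|f-p\|\le C\omega_k(f,1/l)$, and hence $\|p\|\le C\|f\|$. Therefore

$$
\Big|\int f\,d\nu\Big|\le C\omega_k(f,1/l)+Ce^{-N/2}\|f\|.
$$

As $l\asymp N\asymp n^{1/d}$, this proves (4). Samples from a distribution without atoms are almost surely distinct, so the last assertion follows from (4) and (2). ∎

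The argument applies to every admissible arc. In particular, the random arcs of Lemma 1 give a version of Theorem 1 that does not rely on Nishioka's theorem.

### B. Proof of Proposition 1

Suppose first that all centers lie on a hyperplane $\{\theta:v\cdot\theta=b\}$, where $|v|=1$. The segment $x=\tau v$, $|\tau|\le1/2$, lies in $I^d$. On this segment,

$$
|x-\theta_i|^2=(\tau-b)^2+|\theta_i|^2-b^2.
$$

The restriction of $\mathcal H_{\sigma,s,n}$ to the segment thus lies in the span of the $s$ functions $\exp(-2(\tau-b)^2/(j\sigma)^2)$. Apply the univariate case of (2) to this span, and extend the univariate bumps as functions of $v\cdot x$. We obtain $\varepsilon_0(d,s,r)>0$ and a function $f\in\mathcal F^r$ with $\operatorname{dist}(f,\mathcal H_{\sigma,s,n})>\varepsilon_0$.

Translates of $K_{\sigma,s}$ by distinct points are linearly independent on $I^d$, as one sees by analytic continuation and the Fourier transform. Hence $\operatorname{dist}(f,\mathcal H_{\sigma,s,n})$ is continuous at every tuple of distinct centers. If a hyperplane contained $n$ distinct points of $\operatorname{supp}\mu$, the distance would exceed $\varepsilon_0$ on a neighborhood of that tuple. Such a neighborhood has positive $\mu^n$-measure, contrary to the hypothesis.

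By the Marstrand–Mattila slicing theorem [19, Chapter 10], a compact set of Hausdorff dimension greater than one meets some hyperplane in a set of positive dimension. That intersection is infinite, so $\operatorname{supp}\mu$ has dimension at most one. ∎

### C. Proof of Theorem 2

With the centers fixed, $f_{\mathbf z}$ is a linear least squares estimator with $n$ features. For responses bounded by $M$, the bound of Mourtada, Vaškevičius and Zhivotovskiy [20] for truncated least squares gives

$$
\mathbf E_{\rho^m}\|\pi_Mf_{\mathbf z}-f_\rho\|_\rho^2\le C\Big(\frac{M^2n}{m}+\inf_{g\in\mathcal H_{\sigma,s,n}}\|g-f_\rho\|_\rho^2\Big),
$$

where $C$ is absolute. This is the logarithm-free form of [15, Theorem 11.3]. By Theorem 1, the infimum is at most $Cn^{-2r/d}$. With the stated $n$, both terms are $O(m^{-2r/(2r+d)})$. ∎

### D. Proof of Theorem 3

We need two lemmas. The first constructs the arc. Put $B=[-\frac32,\frac32]^d$.

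**Lemma 4.** *Let $0<\alpha<1/d$. There is an $\alpha$-Hölder map $\psi$ from the closed unit disc to $\mathbf C^d$ that is holomorphic inside and real on $[-1,1]$, such that $\psi(0)=0$, $\psi'(0)=e_1$, and the image of the unit circle contains $B$.*

*Proof.* Let $\lambda=2^{-1/\alpha}<2^{-d}$, and let

$$
E_0=\Big\{\sum_{k\ge1}w_k\lambda^k:w_k\in\{0,\dots,2^d-1\}\Big\}\subset[0,1).
$$

Two points whose digits first differ at place $k$ are at distance at least $\lambda^k(1-2^d\lambda)/(1-\lambda)$. Read the $d$ bits of $w_k$ as the $k$-th binary digits of $d$ coordinates, and rescale the unit cube to $B$. Since $\lambda^\alpha=1/2$, this defines an $\alpha$-Hölder map $u$ of $E_0$ onto $B$.

Transfer $u$ to the set $E=\{e^{\pm i(1+x)}:x\in E_0\}$, giving conjugate points the same value. Because $E_0$ is self-similar with separated pieces, $E$ is porous: every arc $J$ of the circle contains a point at distance at least $c|J|$ from $E$.

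Dyn'kin's theorem [13] states that, for $0<\alpha<1$, every $\alpha$-Hölder function on a closed porous subset of the circle extends to an $\alpha$-Hölder function on the closed disc that is holomorphic inside. Apply it to each coordinate of $(u(\zeta)-\zeta e_1)/\zeta^2$, and call the extension $\chi$. Replacing $\chi(t)$ by $(\chi(t)+\overline{\chi(\bar t)})/2$ preserves its values on $E$ and makes it real on $[-1,1]$. The map $\psi(t)=te_1+t^2\chi(t)$ has the required properties. ∎

The second lemma is a sampling inequality with complex sampling points.

**Lemma 5.** *Let $L\ge1$, and let $F$ be entire with $|F(z)|\le\exp(2|\operatorname{Im}z|^2/\sigma^2)$. Suppose that for every $x\in\mathbf R^d$ there is $z_x\in\mathbf C^d$ with*

$$
|z_x-x|\le\frac{\sigma}{4e^3\sqrt L},\qquad|F(z_x)|\le e^{-L}.
$$

*Then $|F|\le2e^{-L}$ on $\mathbf R^d$.*

*Proof.* Let $S=\sup_{\mathbf R^d}|F|\le1$. We may assume $S\ge e^{-L}$. For real $x$ and a real unit vector $v$, consider $w\mapsto F(x+wv)$ on the strip $0\le\operatorname{Im}w\le\sigma\sqrt L$. It is bounded there. Its modulus is at most $S$ on the lower edge and at most $e^{2L}\le Se^{3L}$ on the upper edge.

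The three lines theorem gives $|F(z)|\le e^3S$ whenever $|\operatorname{Im}z|\le\sigma/\sqrt L$. By the Schwarz lemma on the complex line through $x$ and $z_x$, we have $|F(x)-F(z_x)|\le S/2$. Hence $S\le e^{-L}+S/2$. ∎

*Proof of Theorem 3.* Choose $\alpha$, $p$ and $\delta$ with

$$
\max(d,2)<1/\alpha<p<q,\qquad0<\delta<\min\{q-p,\ 2(p\alpha-1),\ 2\}.
$$

Take $\psi$ from Lemma 4. Let $\Gamma_q=\psi([0,t_0])$, where $0<t_0\le1/2$ is so small that $\psi_1'>0$ on $[0,t_0]$ and $\Gamma_q\subset I^d$. Write $\theta_i=\psi(t_i)$. By enlarging $C$, we may assume that $\sigma$ is small. Put $y=\sigma^p$ and $L=2\sigma^{-\delta}$.

Let $\nu$ be as in (5). For a suitable $c=c(d,s)>0$, the function $F=c\sigma^dK_{\sigma,s}*\nu$ satisfies

$$
|F(z)|\le e^{2|\operatorname{Im}z|^2/\sigma^2}\quad(z\in\mathbf C^d),\qquad
|F(x)|\le e^{-2\operatorname{dist}(x,I^d)^2/(s\sigma)^2}\quad(x\in\mathbf R^d). \tag{10}
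$$

We check the hypothesis of Lemma 5. For $x\notin B$ we can take $z_x=x$, by (10) and $\delta<2$.

For $x\in B$, choose $\zeta$ on the unit circle with $\psi(\zeta)=x$. Put $t=(1-y)\zeta$ and $z_x=\psi(t)$. Then $|z_x-x|\le C\sigma^{p\alpha}=o(\sigma/\sqrt L)$.

Since $\psi(\zeta)$ is real, we have $|\operatorname{Im}\psi(\zeta')|\le C|\zeta'-\zeta|^\alpha$ on the circle. As $2\alpha<1$, the Poisson integral of $|\operatorname{Im}\psi|^2$ at $t$ is at most $Cy^{2\alpha}$. Moreover,

$$
1-\Big|\frac{t-t_i}{1-t_it}\Big|^2=\frac{(1-|t|^2)(1-t_i^2)}{|1-t_it|^2}\ge\frac y3.
$$

The function $F\circ\psi$ vanishes at $t_1,\dots,t_n$. The Poisson–Jensen inequality and (10) therefore give

$$
\log|F(z_x)|\le\frac{Cy^{2\alpha}}{\sigma^2}-\frac{ny}6\le C-\frac{\sigma^{p-q}}6\le-L.
$$

Lemma 5 now applies. Using it on $B$, and (10) outside $B$, we obtain

$$
\int_{\mathbf R^d}|F(x)|(1+|x|)^s\,dx\le Ce^{-L}. \tag{11}
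$$

It remains to smooth the target. Write $|g|_{W^s}$ for the largest essential supremum of a derivative of $g$ of order $s$. The equivalence of the modulus of smoothness and the $K$-functional [21] gives a function $g$ on $I^d$ with

$$
\|f-g\|+\sigma^s|g|_{W^s}\le C\omega_s(f,\sigma).
$$

Subtract the Taylor polynomial of degree $s-1$, apply Stein's extension theorem [22, Chapter VI], and add the polynomial back. This gives an extension $G$ of $g$ to $\mathbf R^d$ with $|G|_{W^s}\le C|g|_{W^s}$ and $|G(x)|\le C\sigma^{-s}\|f\|(1+|x|)^s$.

As observed by Eberts and Steinwart [23], $G-K_{\sigma,s}*G$ is, up to sign, a Gaussian average of $s$-th differences of $G$. Its modulus is therefore at most $C\sigma^s|G|_{W^s}$. By Fubini's theorem and (11),

$$
\Big|\int f\,d\nu\Big|\le C\omega_s(f,\sigma)+\Big|\int_{\mathbf R^d}G\,(K_{\sigma,s}*\nu)\,dx\Big|
\le C\omega_s(f,\sigma)+C\sigma^{-d-s}e^{-L}\|f\|.
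$$

Since $L=2\sigma^{-\delta}$, the theorem follows from (5). ∎

### E. Proof of Proposition 2

The space $C(I^d)$ is separable, so almost surely (1) holds for all $f$ simultaneously. Then $e_1(\mathcal H_{\sigma,s,n})\le C\sigma$, and (2) gives $n\ge c\sigma^{-d}$. This settles the case $d\ge2$.

Let $d=1$ and $R=1/\sigma$. We may assume that $R$ is large and $n\le R^2$. Taking $f=1$ in (1), we find that $\mathcal H_{\sigma,s,n}$ almost surely contains a function whose values on $I^1$ lie in $[\frac12,\frac32]$.

Fix $\theta_0\in\operatorname{supp}\mu$. Every neighborhood of $\theta_0$ contains all $n$ centers with positive probability. Hence such functions exist along a sequence of tuples tending to $(\theta_0,\dots,\theta_0)$. By Newton's formula, they are combinations of the $n$ divided differences of the kernel with respect to the center, with repeated centers allowed.

These divided differences converge uniformly to nonzero multiples of $K_{\sigma,s}^{(i)}(\cdot-\theta_0)$, $0\le i<n$. The limits are linearly independent, so the coefficients stay bounded. Passing to a subsequence, we obtain a combination $g$ of these derivatives with $\frac12\le g\le\frac32$ on $I^1$.

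Use the variable $u=\pm(x-\theta_0)/\sigma$. For a suitable sign, its range contains $[u_0,u_0+R/2]$ with $0\le u_0\le(a+1)R$. There are a polynomial $P$ of degree less than $n$ and nonzero constants $b_j$, depending only on $s$, such that

$$
g=\sum_{j=1}^sb_j\,P(d/du)\,e^{-2u^2/j^2}=\sum_{j=1}^sb_j\,p_j(u)\,e^{-2u^2/j^2}.
$$

If $Z$ is a standard normal variable, the generating function of the Hermite polynomials gives

$$
p_j(u)=\mathbf E\,P\Big(-\frac{4u}{j^2}+\frac{2iZ}j\Big),\qquad
P(w)=\mathbf E\,p_s\Big(-\frac{s^2w}4+\frac{sZ}2\Big). \tag{12}
$$

Let $T>0$ be the maximum of $|p_s|$ on $[u_0+R/8,\,u_0+R/4]$, attained at $u_*$. The Chebyshev growth estimate gives $|p_s(w)|\le TC^n(1+|w|/R)^n$ on $\mathbf C$. Since $n\le R^2$, we have $\mathbf E(1+|Z|/R)^n\le2e^{n/2}$. Thus (12) yields $|p_j(u)|\le TC^n$ for all $j$ and all $|u|\le(a+2)R$.

Put $u_1=u_0+R/2$. From $u_*\ge R/8$ and $u_1-u_*\ge R/4$ we obtain

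$$
|g(u_*)|\ge Te^{-2u_*^2/s^2}\big(|b_s|-C^ne^{-cR^2}\big),\qquad
|g(u_1)|\le Te^{-2u_*^2/s^2}\,C^ne^{-cR^2}.
$$

But $|g(u_*)|\le3|g(u_1)|$. Hence $|b_s|\le4C^ne^{-cR^2}$, which forces $n\ge c'R^2$. ∎

## VI. Conclusions

The uncertainty of ELM with Gaussian kernel depends on the random mechanism. Sampling from the arc (3) gives the optimal approximation and learning rates with probability one. No mechanism whose support has dimension above one can offer this guarantee, and for narrow kernels the critical number of neurons has exponent $\max(d,2)$.

Like the unregularized results of [1], ours concern exact least squares with unrestricted output weights, and they make no claim of numerical stability. For guarantees of probability one this is unavoidable. All centers may fall arbitrarily close together, and a network with bounded weights is then close to a single neuron.

One range of widths remains open.

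**Question 1.** Let $d\ge2$. Theorem 1 gives the optimal rate for widths slightly above $n^{-1/(2d)}$ and for all larger widths. Theorem 3 gives a nearly optimal rate for widths slightly above $n^{-1/d}$. Is there a single arc on which any $n$ distinct centers achieve the rate $n^{-r/d}$ for every width $\sigma\ge n^{-1/d+\varepsilon}$?
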